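# Superlinear Convergence of Quasi-Newton Methods with Inexact Gradients: Cube Summability Is the Sharp Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurate the gradients must be for the BFGS method to converge Q-superlinearly. Let the objective be strongly convex with Lipschitz gradient and Hessian, and let function values be sufficiently accurate. Suppose that the relative gradient error at iteration $k$ is at most $c\,\varepsilon_k$, where $\{\varepsilon_k\}$ is nonincreasing and $c$ is a small problem-dependent constant. We prove that Q-superlinear convergence is guaranteed if and only if $\sum_k\varepsilon_k^3<\infty$. This holds globally for BFGS with a backtracking or Wolfe line search, and locally for the Broyden class with unit steps and bounded parameters. It also holds globally for the adaptive regularized BFGS method of Ruan and Yang with a small angle tolerance, where necessity is proved for subexponentially decaying $\varepsilon_k$. Neither bounded matrices nor the Dennis–Moré condition is assumed. For the line search method, R-superlinear convergence persists as long as $\varepsilon_k=O(k^{-1/4})$, and beyond that the method can break down. The proofs rest on a new potential function, $\operatorname{tr}|B-B^{-1}-2\ln B|$.

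*Mathematics subject classification:* 90C53, 90C30, 65K05.
*Key words:* Inexact gradient, Quasi-Newton method, Superlinear convergence, Regularization.

## 1. Introduction

We study quasi-Newton methods for the problem
$$\min_{x\in\mathbb R^n}f(x)\tag{1.1}$$
when the gradient $g_k=\nabla f(x_k)$ is replaced by an approximation $\tilde g_k$ satisfying
$$\|\tilde g_k-g_k\|\le\varepsilon_k\|g_k\|.\tag{1.2}$$
Such approximations come from finite differences, quadrature and iterative inner solvers. Accuracy is expensive in these settings, so one wants to reduce $\varepsilon_k$ as slowly as possible. A small constant suffices for global convergence of trust region methods [3], and $\varepsilon_k\to0$ suffices for superlinear convergence of Newton's method [6]. In a quasi-Newton method the errors also enter the matrices $B_k$, where they can accumulate.

With exact gradients, superlinear convergence of BFGS is classical [1,7,15], and explicit rates are known [12,16]. Local convergence in the presence of errors is studied in [8,19]. Byrd and Nocedal [2] use the potential $\operatorname{tr}B-\ln\det B$ to derive the Dennis–Moré condition when the relative errors in the secant pairs are summable. Superlinear convergence for particular kinds of inexact gradients is obtained in [4,13]. For noise that does not vanish, modified or regularized methods are analyzed in [10,11,18].

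Our starting point is the adaptive regularized method adaQN of Ruan and Yang [17]. Their Theorem 3.6 gives superlinear convergence when $\varepsilon_k\to0$. It assumes that the matrices are bounded and uniformly positive definite and that they satisfy the Dennis–Moré condition. This leaves open which errors the BFGS update can actually absorb. To our knowledge, no necessary and sufficient condition was available, either for adaQN or for the standard line search method.

We show that, for strongly convex problems and sufficiently small nonincreasing error bounds, the condition is
$$\sum_k\varepsilon_k^3<\infty.\tag{1.3}$$
Sufficiency is proved for line search BFGS, adaQN and the Broyden class in Theorems 3.1–3.3. Necessity is proved in Theorem 4.1, on the function $\|x\|^2/2$ in two variables with the exact Hessian as initial matrix. In particular, the Dennis–Moré assumption of [17] does not follow from $\varepsilon_k\to0$. For line search BFGS with $\varepsilon_k=c(k+1)^{-p}$, small $c$ and exact function values, the worst-case behavior is as follows.

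| Decay exponent | Worst-case behavior |
|---|---|
| $p>1/3$ | Q-superlinear convergence |
| $1/4\le p\le1/3$ | R-superlinear convergence; Q-superlinear convergence can fail |
| $0\le p<1/4$ | The search direction can point uphill at a nonstationary point |

The exponent 3 is not visible to the potential of [2], whose increments are quadratic in the secant error. It arises because, after a unit step, the correction to $B_k$ is driven by the next gradient, and the next iteration tests the matrix on that same vector. An error can therefore change the matrix appreciably only in directions that are about to be tested. Our potential is cubic near the Hessian and turns this observation into an inequality.

The use of a spectral potential, and the counting argument for the early line search iterations, follow [2]. Relating matrix corrections to consecutive steps is in the spirit of Ge and Powell [9]. Our examples prescribe the gradients first and recover the iterates afterwards, as is done for nonconvex counterexamples in [5].

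Section 2 states the algorithms. Section 3 proves the convergence results, Section 4 shows that they are sharp, and Section 5 concludes.

## 2. Problem and Algorithms

Norms are Euclidean for vectors and spectral for matrices. Gradient errors satisfy (1.2). Every computed function value $\tilde f$ used in iteration $k$ has absolute error at most $\delta_k$. Within these bounds the errors are arbitrary. A run stops if it reaches a stationary point, and we discuss only runs that do not.

Let $s_k=x_{k+1}-x_k$, $y_k=\tilde g_{k+1}-\tilde g_k$ and $H_k=B_k^{-1}$. The BFGS update, used without skipping or damping, is
$$B_{k+1}=B_k-\frac{B_ks_ks_k^\top B_k}{s_k^\top B_ks_k}+\frac{y_ky_k^\top}{y_k^\top s_k}.\tag{2.1}$$
Each algorithm starts from $x_0$ and $B_0\succ0$.

**Algorithm 2.1 (line search BFGS).** Fix $0<\omega_1<1/2$ and $\omega_1<\omega_2<1$. At iteration $k$, set $d_k=-H_k\tilde g_k$ and $x_{k+1}=x_k+\alpha_kd_k$, and apply (2.1). The step length is chosen with the tests
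$$\tilde f(x_k+\alpha d_k)\le\tilde f(x_k)+\omega_1\alpha\tilde g_k^\top d_k,\tag{2.2}$$
$$\tilde g(x_k+\alpha d_k)^\top d_k\ge\omega_2\tilde g_k^\top d_k,\tag{2.3}$$
by one of two rules.

- *Backtracking:* $\alpha_k$ is the first of $1,\frac12,\frac14,\dots$ that passes (2.2).
- *Wolfe:* $\alpha_k=1$ if the unit step passes both tests. Otherwise $\alpha_k$ is any positive step that passes both. Trial gradients have relative error at most $\varepsilon_{k+1}$, and the accepted one becomes $\tilde g_{k+1}$.

The second method is adaQN [17], with one gradient per iterate and with rejected trials collected in an inner loop.

**Algorithm 2.2 (adaptive regularized BFGS).** Fix $\tau\in(0,1)$, $t_0>0$, $0<c_1<c_2<1$ and $0<a_0<a_1<1<a_2<a_3$. Start with $\sigma=\sigma_{\rm in}>0$. Iteration $k$ is:

1. Compute $d=-(B_k+\sigma I)^{-1}\tilde g_k$. If $-\tilde g_k^\top d<\tau\|\tilde g_k\|\|d\|$, multiply $\sigma$ by $a_3$ and repeat this step.
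2. Compute
$$\rho=\frac{\tilde f(x_k)-\tilde f(x_k+d)+t_0\delta_k}{-\tilde g_k^\top d/2+t_0\delta_k}.$$
If $\rho<c_1$, multiply $\sigma$ by a factor in $[a_2,a_3]$ and return to step 1.
3. Set $\sigma_k=\sigma$ and $x_{k+1}=x_k+d$, and apply (2.1). If $\rho\ge c_2$, multiply $\sigma$ by a factor in $[a_0,a_1]$.

We call an iteration *regular* if its first trial is accepted with $\rho\ge c_2$.

**Algorithm 2.3 (Broyden class with unit steps).** Fix numbers $\chi_k$ with $|\chi_k|\le\bar\chi$. Set $x_{k+1}=x_k-H_k\tilde g_k$. Obtain $B_{k+1}$ by adding to the right side of (2.1) the matrix
$$\chi_k(s_k^\top B_ks_k)\,h_kh_k^\top,\qquad h_k=\frac{y_k}{y_k^\top s_k}-\frac{B_ks_k}{s_k^\top B_ks_k}.$$
The choices $\chi_k=0$ and $\chi_k=1$ give BFGS and DFP.

A run is *well defined* if every step can be completed and every $B_k$ is positive definite.

## 3. Convergence Analysis

**Assumption 3.1.** *The function $f$ is twice continuously differentiable and $\mu I\preceq\nabla^2f(x)\preceq LI$ for all $x$, where $\mu>0$. With $x^*$ its minimizer and $G=\nabla^2f(x^*)$, we have $\|\nabla^2f(x)-G\|\le L_G\|x-x^*\|$ for all $x$.*

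This assumption is in force throughout the section. We write
$$Q_k=\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|},\qquad r_k=\sqrt{f(x_k)-f(x^*)},\qquad \hat\varepsilon_k=\varepsilon_k+\varepsilon_{k+1},\qquad \xi_k=\hat\varepsilon_k+r_k.$$
Positive constants $c,C$ depend only on $\mu,L,L_G$ and the fixed algorithmic parameters. Constants $K$ may also depend on $n,x_0,B_0,\sigma_{\rm in}$. They may change from line to line, and never depend on the errors or on $k$. The quantities $r_k$, $\|g_k\|$ and $\|x_k-x^*\|$ are comparable up to factors $C$. The Dennis–Moré condition is $\|(B_k-G)s_k\|/\|s_k\|\to0$.

Unless stated otherwise, we work in the normalized variables $G^{1/2}(x-x^*)$. In these variables the Hessian at the solution is $I$, and $M^{-1}I\preceq\nabla^2f\preceq MI$ with $M=L/\mu$. Norms and relative errors change by at most a factor $C$. Algorithms 2.1 and 2.3 are invariant under this change. In Algorithm 2.2 the shift $\sigma I$ becomes $\sigma G^{-1}$.

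Our potential is
$$\Phi(B)=\operatorname{tr}\varphi(B),\qquad\varphi(b)=|b-b^{-1}-2\ln b|.$$
Direct differentiation gives
$$\varphi(1/b)=\varphi(b),\qquad\varphi'(b)=\operatorname{sign}(b-1)(1-1/b)^2,\qquad\varphi''(b)=2|b-1|/b^3.$$
Thus $\varphi$ is convex and $\varphi(b)\sim|b-1|^3/3$ as $b\to1$. Moreover,
$$\Lambda(B):=\max\{\|B\|,\|B^{-1}\|\}\le C(1+\Phi(B)).\tag{3.1}$$

We measure the quality of $B$ along $s\ne0$ by
$$\theta=\frac{\|(B-I)s\|}{\sqrt{s^\top Bs}},\qquad\Theta=2+\theta^2=\frac{\|Bs\|^2+\|s\|^2}{s^\top Bs}\le2\Lambda(B).\tag{3.2}$$
Both $\|Bs\|/\|s\|$ and its reciprocal are at most $\Theta$. It follows that
$$\|(I-B^{-1})p\|\le\theta\,\Theta^{1/2}\|p\|\quad\text{whenever $p$ is parallel to $Bs$}.\tag{3.3}$$
Finally, let $\gamma(t)=\min\{t^2,t^3\}$. The following estimate is the main tool.

**Lemma 3.1.** *There is an absolute constant $c_0>0$ with the following property. Let $B\succ0$, $\|s\|=1$, $y=s+w$, $\nu=\|w\|\le1/2$ and $q=y-Bs$. Let $B_+$ be the BFGS update of $B$, and let $H_+=B_+^{-1}$. Then*
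$$\Phi(B_+)\le\Phi(B)-c_0\gamma(\theta)+C\nu^3+R,\tag{3.4}$$
*where $R$ satisfies both*
$$R\le C\nu\Lambda(B)\qquad\text{and}\qquad R\le C\Theta^2\nu\big(\|(I-H_+)q\|+\nu\|q\|\big).\tag{3.5}$$

*Proof.* Let $H=B^{-1}$ and $\beta=s^\top Bs$. Since $y^\top s\ge1/2$, we have $B_+\succ0$. Define
$$R=\operatorname{tr}\big[\varphi'(H_+)(H_+-H)\big],\qquad D=\Phi(H)-\Phi(H_+)+R.$$
Since $\Phi$ is invariant under inversion, $\Phi(B_+)=\Phi(B)-D+R$.

*Lower bound on $D$.* Let $(b_i,u_i)$ and $(b_j',u_j')$ be orthonormal eigenpairs of $B$ and $B_+$. Expanding the traces gives
$$D=\sum_{i,j}(u_i^\top u_j')^2\,\Delta(b_i,b_j'),\tag{3.6}$$
where $\Delta(b,b')=\varphi(1/b)-\varphi(1/b')-\varphi'(1/b')(1/b-1/b')$. Taylor's formula with integral remainder, followed by inversion of the integration variable, yields
$$\Delta(b,b')=\frac{2(b-b')^2}{b}\int_0^1t\,\Big|1-\frac1{b_t}\Big|\,dt,\qquad b_t=b+t(b'-b).$$

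Fix $\ell\in(0,1/2]$ and suppose that $\max\{|b-1|,|b'-1|\}\ge\ell$. On the quarter of $[0,1]$ next to the endpoint attaining this maximum, $|b_t-1|\ge\ell/2$, and hence $|1-1/b_t|\ge\ell/4$. Therefore
$$\Delta(b,b')\ge\frac{\ell}{64}\,\frac{(b-b')^2}{b}.$$

Let $X=H^{1/2}(B-B_+)$, so that $u_i^\top Xu_j'=b_i^{-1/2}(b_i-b_j')u_i^\top u_j'$. Let $P,P'$ be the spectral projectors of $B,B_+$ for the interval $(1-\ell,1+\ell)$. By (3.6), $\|X-PXP'\|_F^2\le64D/\ell$. Writing $B-B_+=(B-I)-(B_+-I)$ gives $\|PXP'\|\le2\ell/\sqrt{1-\ell}\le3\ell$. Since $X^\top B^{1/2}s=-q$,
$$\kappa:=\|q\|/\sqrt\beta\le\|X\|\le3\ell+8\sqrt{D/\ell}.$$
Taking $\ell=\min\{\kappa,1\}/6$ gives $D\ge\gamma(\kappa)/1536$. This bound is trivial when $\kappa=0$.

Next, $\theta\le\kappa+\nu/\sqrt\beta\le\kappa+\nu(\theta+\sqrt2)$, so $\theta\le2\kappa+3\nu$. Hence $\gamma(\theta)\le C(D+\nu^3)$ with an absolute constant, which proves (3.4).

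*Upper bounds on $R$.* The inverse form of the update is $H_+-H=zs^\top+sz^\top$, where
$$z=\frac{s-Hy}{y^\top s}-\frac{(s-Hy)^\top y}{2(y^\top s)^2}\,s.$$
Let $E=B_+-I$, so that $Es=w$. The formula for $\varphi'$ gives $\varphi'(H_+)=EJE$ with $J=\operatorname{sign}(H_+-I)$. Thus
$$R=2(Ez)^\top Jw\le2\nu\|Ez\|.$$

Clearly $\|z\|\le C\Lambda(B)$. We also have $B_+s=y$ and
$$B_+(s-Hy)=\frac{y^\top s}{\beta}Bs-\frac{y^\top Hy}{y^\top s}y,\qquad\frac{\|Bs\|}\beta\le\frac\Theta2\le\Lambda(B).$$
So $\|B_+z\|\le C\Lambda(B)$, and the first bound in (3.5) follows.

For the second bound, apply $H_+-H$ to $Bs$. This gives $\beta z+(z^\top Bs)s=-H_+q$. Taking the inner product with $Bs$ determines $z^\top Bs$, and we obtain
$$Ez=-\frac{(I-H_+)q}{\beta}+\frac{(Bs)^\top H_+q}{2\beta^2}\,w.$$
Now use $1/\beta\le\Theta$, $\|Bs\|/\beta\le\Theta$ and $\|H_+q\|\le\|q\|+\|(I-H_+)q\|$. □

Along a run, $\theta_k,\Theta_k,\Phi_k,\Lambda_k$ denote these quantities for $(B_k,s_k)$. We also set
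$$\nu_k=\frac{\|y_k-s_k\|}{\|s_k\|},\qquad q_k=\frac{y_k-B_ks_k}{\|s_k\|},\qquad\text{so that}\quad\|q_k\|\le\nu_k+\theta_k\Theta_k^{1/2}.$$
Taking $w=0$ in Lemma 3.1 shows that $c_0\gamma(\theta)\le\Phi(B)$. Therefore
$$V_k:=\Phi_k-\tfrac{c_0}4\gamma(\theta_k)\quad\text{satisfies}\quad\tfrac34\Phi_k\le V_k\le\Phi_k.\tag{3.7}$$

Far from the solution $\nu_k$ need not be small. There we use the Byrd–Nocedal potential $\psi_k=\operatorname{tr}B_k-\ln\det B_k-n\ge0$. It satisfies $\|B_k\|\le C(1+\psi_k)$, and a bound on $\psi_k$ bounds both $\Lambda_k$ and $\Phi_k$.

**Lemma 3.2.** *Suppose that $r_{k+1}\le r_k$ and $\|g_k\|\le\Gamma\|s_k\|$. Then $\nu_k\le C(r_k+\Gamma\hat\varepsilon_k)$. If also $\Gamma\hat\varepsilon_k\le c$, then $y_k^\top s_k>0$, and the update (2.1) satisfies*
$$\psi_{k+1}\le\psi_k-\pi_k+C(r_k+\Gamma\hat\varepsilon_k).$$
*Here $\pi_k\ge0$, and an upper bound on $\pi_k$ gives an upper bound on $\Theta_k$.*

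*Proof.* Let $\bar G$ be the average Hessian along the step. Then $\|\bar G-I\|\le Cr_k$ and $\|y_k-\bar Gs_k\|\le C\hat\varepsilon_k\|g_k\|$. This proves the first claim.

Scale the pair so that $\|s\|=1$. For small $c$, both $y$ and $s$ lie in the convex set $\{v:v^\top s\ge1/(2M),\ \|v\|\le2M\}$. On this set the function $F(v)=\|v\|^2/(v^\top s)-1-\ln(v^\top s)$ is $C$-Lipschitz, and $F(s)=0$. The trace and determinant formulas for (2.1) give
$$\psi_{k+1}=\psi_k+F(y)-\pi_k,\qquad\pi_k=U-1-\ln\beta,$$
where $\beta=s^\top B_ks$ and $U=\|B_ks\|^2/\beta\ge\beta$. Thus $\pi_k$ is at least both $U-1-\ln U$ and $\beta-1-\ln\beta$. Since $\Theta_k=U+1/\beta$, the remaining claims follow. □

### 3.1. The line search method

In this subsection $\delta_k\le\varepsilon_k^2\|g_k\|^2$. Note that $\theta_k$ depends only on $B_k$ and $d_k$.

**Lemma 3.3.** *If $\hat\varepsilon_k\Theta_k\le c$, then a step $\alpha_k$ exists, and every step allowed by Algorithm 2.1 satisfies*
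$$r_{k+1}\le(1-c\,\Theta_k^{-2})r_k,\qquad\|g_k\|\le C\Theta_k\|s_k\|.\tag{3.8}$$
*There is also a constant $\theta_0\in(0,1]$ such that, if $\theta_k,\xi_k\le\theta_0$, then $\alpha_k=1$ and $r_{k+1}\le C(\theta_k+\xi_k)r_k$.*

*Proof.* Drop the index $k$. Put $A=-\tilde g^\top d$ and $\bar\alpha=\min\{1,A/(2M\|d\|^2)\}$. By (3.2), $\|\tilde g\|^2+\|d\|^2=\Theta A$. Hence
$$\bar\alpha\ge\frac1{2M\Theta},\qquad|g^\top d+A|\le C\hat\varepsilon\Theta A,\qquad\delta\le C(\hat\varepsilon\Theta)^2\bar\alpha A.$$
For $\alpha\in[\bar\alpha/2,\bar\alpha]$ these bounds give
$$f(x+\alpha d)-f(x)+2\delta\le-\big(\tfrac34-C\hat\varepsilon\Theta\big)\alpha A\le-\tfrac12\alpha A.$$
So backtracking ends with $\alpha_k\ge\bar\alpha/2$.

A step that passes (2.2) has $\|\nabla f(x+\alpha d)\|\le C\|g\|$. The errors in both slopes of (2.3) are then at most $C\hat\varepsilon\Theta A$. Therefore (2.3) implies $M\alpha\|d\|^2\ge(1-\omega_2)A/2$, and so $\alpha\ge c\bar\alpha$.

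To see that Wolfe steps exist, fix $\omega_1<\omega_1'<\omega_2'<\omega_2$. Since $g^\top d<0$, some step satisfies the exact Wolfe conditions with parameters $\omega_1',\omega_2'$ [14, Lemma 3.1]. That step also has $\alpha\ge c\bar\alpha$. By the error bounds above, it passes (2.2) and (2.3) when $\hat\varepsilon\Theta$ is small.

Under either rule we thus have
$$f(x)-f(x_{k+1})\ge\omega_1\alpha_kA-2\delta\ge c\bar\alpha A\ge c\|g\|^2/\Theta^2.$$
Also $\|\tilde g\|/(\bar\alpha\|d\|)\le M\Theta$. This proves (3.8).

Finally, let $\theta$ and $\xi$ be small. Then $\|g+d\|\le C(\theta+\xi)\|g\|$, and $\|\nabla^2f-I\|\le Cr$ on $[x,x+d]$. Consequently,
$$\|\nabla f(x+d)\|\le C(\theta+\xi)\|g\|,\qquad f(x+d)-f(x)=-\big(\tfrac12+O(\theta+\xi)\big)A.\tag{3.9}$$
The unit step passes both tests because $\omega_1<1/2$. □

**Lemma 3.4.** *There is a constant $\bar c>0$ such that, if $\xi_k\Lambda_k\le\bar c$, then*
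$$V_{k+1}\le V_k-\tfrac{c_0}2\gamma(\theta_k)+C\xi_k^3.\tag{3.10}$$

*Proof.* Lemmas 3.2 and 3.3 give $\nu_k\le C\xi_k\Theta_k\le1/2$. By (3.4) and the definition of $V_k$, it suffices to show that
$$C\nu_k^3+R\le\tfrac{c_0}4\big(\gamma(\theta_k)+\gamma(\theta_{k+1})\big)+C\xi_k^3.\tag{3.11}$$

If $\theta_k>\theta_0$, then $\Theta_k\le C\gamma(\theta_k)$. By the first bound in (3.5), the left side of (3.11) is at most $C\nu_k\Lambda_k\le C\bar c\,\gamma(\theta_k)$. This suffices for small $\bar c$.

If $\theta_k\le\theta_0$, then $\nu_k\le C\xi_k$ and $\alpha_k=1$. Hence $q_k=\tilde g_{k+1}/\|s_k\|$, which is parallel to $B_{k+1}d_{k+1}$. By (3.3) and the second bound in (3.5),
$$R\le C\xi_k(\theta_k+\xi_k)(\theta_{k+1}+\theta_{k+1}^2+\xi_k).$$
When $\theta_{k+1}\le1$, Young's inequality gives (3.11). When $\theta_{k+1}>1$, the right side is at most $C\bar c\,\gamma(\theta_{k+1})$, and (3.11) holds again. □

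**Theorem 3.1.** *Under Assumption 3.1, for every $x_0$ and $B_0\succ0$ there is $\bar\varepsilon>0$ with the following property. If*
$$\varepsilon_k\le\bar\varepsilon(k+1)^{-1/4},\qquad\delta_k\le\varepsilon_k^2\|g_k\|^2\qquad\text{for all }k,$$
*then every run of Algorithm 2.1 is well defined and satisfies*
$$\|B_k\|+\|H_k\|+\sum_{j<k}Q_j^3\le K+C\sum_{j\le k}\varepsilon_j^3.\tag{3.12}$$
*In particular, $\|x_k-x^*\|\le(Kk^{-1/4})^k\|x_0-x^*\|$ for $k\ge1$.*

*If in addition $\sum_k\varepsilon_k^3<\infty$, then $B_k$ and $H_k$ are bounded, the Dennis–Moré condition holds, $\alpha_k=1$ for large $k$, and $x_k\to x^*$ Q-superlinearly.*

*Proof.* We choose an integer $N$ below, and then choose $\bar\varepsilon\le1$.

*Step 1: the first $N$ iterations.* Let $k\le N$, and suppose that $\hat\varepsilon_j\Lambda_j\le c/N$ for $j<k$. Lemmas 3.2 and 3.3 give
$$\psi_{j+1}\le\psi_j-\pi_j+C(r_j+1/N),\qquad j<k.$$
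For $1\le i\le k$ it follows that $\sum_{j<i}\pi_j\le Ki$. At least half of the indices $j<i$ therefore have $\pi_j\le2K$, and so have bounded $\Theta_j$. By (3.8), $r_i\le r_0\lambda^i$ for some $\lambda<1$.

Summing the recursion again gives $\psi_k\le K$, and hence $\Lambda_k+\Phi_k\le K_1$. Neither $\lambda$ nor $K_1$ depends on $N$. If $2\bar\varepsilon K_1\le c/N$, the induction continues up to $k=N$. Thus $\Lambda_N+\Phi_N\le K_1$ and $r_N\le r_0\lambda^N$.

*Step 2: the remaining iterations.* Let $k\ge N$, and suppose that $\xi_j\Lambda_j\le\bar c$ for $N\le j<k$. By (3.7) and (3.10),
$$\tfrac34\Phi_i+\tfrac{c_0}2\sum_{j=N}^{i-1}\gamma(\theta_j)\le K_1+C\sum_{j=N}^{i-1}\xi_j^3,\qquad N\le i\le k.\tag{3.13}$$
We have $\xi_j\le\bar c$, and we may take $\bar c$ so small that $C\bar c^3\le c_0/4$. Then at most $2K_1/c_0+(i-N)/2$ indices in $[N,i)$ have $\theta_j>1$. By (3.8),
$$r_i\le K_2r_N\lambda_1^{i-N},\qquad N\le i\le k,$$
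where $K_2$ and $\lambda_1<1$ do not depend on $N$. For large $N$ this gives $\sum_{i=N}^kr_i^3\le1$. By (3.1) and (3.13),
$$\Lambda_k\le C\Big(K_1+\sum_{j=N}^k\varepsilon_j^3\Big).$$
The last sum is at most $4(k+1)^{1/4}$ and also at most $k-N+1$. Using the first bound with $\hat\varepsilon_k$ and the second with $r_k$, we find
$$\xi_k\Lambda_k\le C\bar\varepsilon(K_1+4)+CK_2r_N\lambda_1^{k-N}(K_1+k-N+1).$$
Choose $N$ so that the second term is at most $\bar c/2$ for all $k\ge N$. Then choose $\bar\varepsilon$ so that the first term is at most $\bar c/2$ and Step 1 applies. The induction closes, and (3.13) holds for all $i\ge N$.

*Step 3: conclusion.* Since $r_j$ is nonincreasing, $Q_j\le C$ for all $j$. For $j\ge N$, Lemma 3.3 then gives $Q_j^3\le C(\gamma(\theta_j)+\xi_j^3)$. Now (3.12) follows from (3.1) and (3.13). The arithmetic–geometric mean inequality applied to $Q_0^3,\dots,Q_{k-1}^3$ gives the stated rate. If $\sum\varepsilon_k^3<\infty$, then $\Lambda_k$ is bounded and $\theta_k,\xi_k,Q_k\to0$. This proves the last assertions. □

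### 3.2. The adaptive regularized method

The regularization perturbs the identity $q_k=\tilde g_{k+1}/\|s_k\|$ by a term of order $\sigma_k$. We must therefore control $\sum\sigma_k$. The next two lemmas use the original variables, although $\theta_k$ and $\Lambda_k$ keep their normalized meaning. Let $m_k=1+\sigma_{\rm in}+\max_{j\le k}\|B_j\|$.

**Lemma 3.5.** *Suppose that $B_j\succ0$, $\varepsilon_j\le\bar\varepsilon$ and $\delta_j\le\bar\varepsilon\|g_j\|^2$ for $j\le k$, and that $\bar\varepsilon m_k\le c$. Then iteration $k$ of Algorithm 2.2 accepts a step, and*
$$\sigma_k\le Cm_k,\qquad r_{k+1}\le(1-c/m_k)r_k,\qquad\|g_k\|\le Cm_k\|s_k\|.$$

*Proof.* For a trial step $d$, let $A=-\tilde g_k^\top d$. Then
$$A\ge\sigma\|d\|^2,\qquad A\ge\frac{\|\tilde g_k\|^2}{m_k+\sigma},\qquad\|\tilde g_k\|\le(m_k+\sigma)\|d\|.$$
Put $\sigma^*=m_k\max\{1,4L,\tau/(1-\tau)\}$. Every trial with $\sigma\ge\sigma^*$ passes the angle test and satisfies
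$$f(x_k)-f(x_k+d)\ge A\big(1-2\bar\varepsilon/\tau-L/(2\sigma)\big)\ge3A/4.$$
For $\sigma\le a_3\sigma^*$ we have $\delta_k\le C\bar\varepsilon m_kA$. Hence trials with $\sigma\in[\sigma^*,a_3\sigma^*]$ have $\rho\ge1$ and are accepted. By induction over the iterations, $\sigma$ never exceeds $a_3\sigma^*$, and the inner loop ends.

The accepted step decreases $f$ by at least $c_1A/2-(2+t_0)\delta_k\ge c\|g_k\|^2/m_k$. The stated bounds follow. □

**Lemma 3.6.** *Let $\tau<\sqrt{\mu/L}$. For every $K$ there is $\theta_*>0$ with the following property. Suppose that $\Lambda_j,\sigma_j\le K$ and $\theta_j,\xi_j\le\theta_*$ for $k\le j\le k+n$, and that $\delta_k\le\theta_*\|g_k\|^2$. Then iteration $k$ is regular.*

*Proof.* Otherwise there is a sequence of such windows, possibly from different runs, with $\theta_*\to0$ and with an irregular first iteration. In each window, divide all gradients and steps by $\|g_k\|$. These scaled vectors are bounded. Pass to a subsequence along which they converge, together with the matrices and the regularization parameters. Denote the limits at index $k+i$ by $\bar g_i,\bar s_i,\bar\sigma_i$.

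Since $\|y_j-B_js_j\|/\|s_j\|\to0$, all matrices in the window have the same limit $B\succ0$. The limits satisfy
$$(B+\bar\sigma_iI)\bar s_i=-\bar g_i,\qquad B\bar s_i=G\bar s_i,\qquad\bar g_{i+1}=\bar g_i+G\bar s_i.$$
Let $\sigma'\le\bar\sigma_0$ be the limit of the first trial parameter in iteration $k$. The scaled first trial step tends to $d=-(B+\sigma'I)^{-1}\bar g_0$. We claim that $Bd=Gd$.

If $\bar\sigma_0=0$, then $d=\bar s_0$ and the claim holds. Otherwise $\bar\sigma_i\ge a_0^i\bar\sigma_0>0$, and the relations above give
$$(G+\bar\sigma_{i+1}I)\bar s_{i+1}=\bar\sigma_i\bar s_i.$$
Thus $\bar s_0,\dots,\bar s_n$ span the same space as $\bar s_n,G\bar s_n,\dots,G^n\bar s_n$. This space is invariant under $G$ and contains $\bar g_0$, and $B=G$ on it. It therefore contains $d$, which proves the claim.

Consequently $(G+\sigma'I)d=-\bar g_0$. This gives
$$-\bar g_0^\top d\ge\sqrt{\mu/L}\,\|\bar g_0\|\|d\|,\qquad\frac{-\bar g_0^\top d-d^\top Gd/2}{-\bar g_0^\top d/2}\ge1.$$
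The last quotient is the limit of $\rho$. So the first trial eventually passes the angle test and has $\rho\ge c_2$, a contradiction. □

**Theorem 3.2.** *Under Assumption 3.1, let $\tau<\sqrt{\mu/L}$. For every $x_0$, $B_0\succ0$ and $\sigma_{\rm in}>0$ there is $\bar\varepsilon>0$ with the following property. If*
$$\sum_k\varepsilon_k^3\le\bar\varepsilon^3\qquad\text{and}\qquad\delta_k\le\bar\varepsilon\|g_k\|^2\ \text{ for all }k,$$
*then every run of Algorithm 2.2 is well defined, $B_k$ and $H_k$ are bounded, and the Dennis–Moré condition holds. All but finitely many iterations are regular, and $\sum_kQ_k^3<\infty$. In particular, $x_k\to x^*$ Q-superlinearly.*

*Proof.* *Step 1: the first $N$ iterations.* Let $k\le N$, and suppose that $\bar\varepsilon m_j\le c/N$ for $j<k$. Put $W_i=1+\sum_{j<i}r_j$. Lemmas 3.2 and 3.5 give $\psi_i\le KW_i$ and $m_i\le KW_i$ for $i\le k$. Therefore
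$$r_j-r_{j+1}\ge\frac{c\,r_j}{m_j}\ge\frac{W_{j+1}-W_j}{KW_j}\ge\frac1K\ln\frac{W_{j+1}}{W_j},\qquad j<k.$$
Summation gives $W_k\le e^{Kr_0}$. Hence $m_k+\Lambda_k+\Phi_k\le K_1$, with $K_1$ independent of $N$. If $\bar\varepsilon K_1\le c/N$, the induction continues up to $k=N$.

*Step 2: the remaining iterations.* Suppose that $\Phi_j\le K_1+1$ for $N\le j\le k$. The constants below do not depend on $N$ or $k$. For $j\le k$, Lemmas 3.2 and 3.5 give
$$\Lambda_j,\ \theta_j,\ \sigma_j\le K,\qquad\nu_j\le K\xi_j,\qquad r_j\le r_0\lambda^j,$$
for some $\lambda<1$. Thus $\sum_{j=N}^k\xi_j^3\le\eta^3$, where $\eta=C\bar\varepsilon+K\lambda^N$. We can make $\eta$ arbitrarily small by choosing $N$ and then $\bar\varepsilon$.

In normalized variables, $\tilde g_j=-(B_j+\sigma_jG^{-1})s_j$. For $N\le j<k$ it follows that
$$q_j=\frac{\tilde g_{j+1}+\sigma_jG^{-1}s_j}{\|s_j\|},\qquad\|(I-H_{j+1})\tilde g_{j+1}\|\le K(\theta_{j+1}+\sigma_{j+1})\|\tilde g_{j+1}\|.$$
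Also $\|q_j\|\le K(\theta_j+\xi_j)$. The second bound in (3.5), with $R=R_j$, now gives
$$R_j\le K\xi_j(\theta_j+\xi_j)(\theta_{j+1}+\xi_j)+K\eta(\sigma_j+\sigma_{j+1}).$$
For $j=k$, the first bound in (3.5) gives $R_k\le K\eta$. Sum (3.4), using Young's inequality and $\theta_j^3\le K\gamma(\theta_j)$. With $S=\sum_{j=N}^k\gamma(\theta_j)$, we obtain
$$\Phi_{k+1}+\tfrac{c_0}2S\le K_1+K\eta\Big(1+\sum_{j=N}^k\sigma_j\Big).\tag{3.14}$$

For small $\eta$, Lemma 3.6 shows that an irregular $j\in[N,k-n]$ must have $\theta_i>\theta_*$ for some $i\in[j,j+n]$. The number of irregular iterations in $[N,k]$ is therefore at most $n+(n+1)S/\gamma(\theta_*)$. Along consecutive regular iterations, $\sigma_j$ decreases by a factor at most $a_1$. Hence
$$\sum_{j=N}^k\sigma_j\le K(1+S).$$
For small $\eta$, (3.14) becomes $\Phi_{k+1}+c_0S/4\le K_1+1$, which closes the induction.

Thus $\Lambda_k$ is bounded, the series $\sum\theta_k^3$, $\sum\xi_k^3$ and $\sum\sigma_k$ converge, and only finitely many iterations are irregular. The formula for $q_k$ gives $Q_k\le K(\theta_k+\xi_k+\sigma_k)$, which completes the proof. □

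### 3.3. Local convergence of the Broyden class

**Theorem 3.3.** *Under Assumption 3.1, there is $\bar\varepsilon>0$, depending only on $\mu,L,L_G,\bar\chi$, with the following property. If*
$$\Xi:=\|x_0-x^*\|^3+\|B_0-G\|_F^3+\sum_k\varepsilon_k^3\le\bar\varepsilon^3,$$
*then every run of Algorithm 2.3 is well defined and $\sum_kQ_k^3\le C\Xi$. In particular, $x_k\to x^*$ Q-superlinearly.*

*Proof.* Fix a small constant $\eta$, and let $\bar\varepsilon$ be much smaller than $\eta$. Suppose that $\Phi_j\le\eta^3$ for $j\le k$. Then $\|B_j-I\|$ and $\theta_j$ are at most $C\eta$. By (3.9) and induction,
$$r_{j+1}\le C(\theta_j+\xi_j)r_j\le r_j/2.$$
Hence $\sum_{j\le k}\xi_j^3\le C\Xi$, $\nu_j\le C\xi_j$ and $\|q_j\|\le C(\theta_j+\xi_j)$.

Consider step $j$, scaled so that $\|s\|=1$. Let $B'$ be the BFGS update and $B_+=B_{j+1}$. With $\beta=s^\top B_js$,
$$B_+-B'=\chi_j\beta hh^\top,\qquad h=\frac q\beta-\frac{q^\top s}{\beta\,y^\top s}\,y.$$
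Both matrices are within $C\eta$ of $I$, and $\|B_+-B'\|\le C\|q\|^2$. Since $q$ is parallel to $\tilde g_{j+1}$, (3.3) gives $\|(B_+-I)q\|\le C\theta_{j+1}\|q\|$. Also $(B_+-I)y=B_+(y-s)$. Therefore
$$\|(B_+-I)h\|\le C(\theta_{j+1}+\xi_j)\|q\|,\qquad\|(I-B'^{-1})q\|\le C(\theta_{j+1}+\|q\|^2)\|q\|.$$

The expansion (3.6) shows that $\Phi$ is convex. Since $|\varphi'(b)|\le C(b-1)^2$ near $1$,
$$\Phi(B_+)-\Phi(B')\le\chi_j\beta\,h^\top\varphi'(B_+)h\le C(\theta_{j+1}+\xi_j)^2\|q\|^2.$$
Combining this with Lemma 3.1 for $B'$, we get
$$\Phi_{j+1}\le\Phi_j-c_0\theta_j^3+C\xi_j(\theta_j+\xi_j)(\theta_{j+1}+\xi_j)+C\eta(\theta_j^3+\theta_{j+1}^3+\xi_j^3).$$
For small $\eta$, Young's inequality gives (3.10) for every $j\le k$. Since $\Phi_0\le C\Xi$, summation yields $\Phi_{k+1}+\sum_{j\le k}\theta_j^3\le C\Xi\le\eta^3$. This closes the induction, and $Q_j\le C(\theta_j+\xi_j)$ gives the result. □

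## 4. Sharpness of the Error Conditions

Throughout this section $f(x)=\|x\|^2/2$, $B_0=I$, and function values are exact. The coordinate vectors are denoted by $e_i$.

### 4.1. Prescribing the reported gradients

A *script* is a sequence of nonzero vectors $v_k$ that are to be reported as $\tilde g_k$. It determines
$$s_k=-(B_k+\sigma_kI)^{-1}v_k,\qquad y_k=v_{k+1}-v_k,\qquad w_k=y_k-s_k,$$
and the matrices $B_k$. We take $\sigma_k=0$ for Algorithms 2.1 and 2.3, and $\sigma_k=a_1^k\sigma_{\rm in}$ for Algorithm 2.2. If the script ends at $v_T$, we may choose $w_T$ freely.

**Lemma 4.1.** *Let $\varepsilon_k\le1$ be nonincreasing and let $\lambda<1$. Suppose that*
$$\|v_{k+1}\|\le\lambda\|v_k\|,\qquad\|w_k\|\le\tfrac12(1-\lambda)\varepsilon_k\|v_k\|.$$
*Then the points $x_k=v_k+\sum_{j\ge k}w_j$ satisfy $x_{k+1}=x_k+s_k$ and $\|v_k-\nabla f(x_k)\|\le\varepsilon_k\|\nabla f(x_k)\|$.*

*Proof.* We have $x_{k+1}-x_k=y_k-w_k=s_k$. Summing a geometric series gives $\|v_k-x_k\|\le\varepsilon_k\|v_k\|/2$. In particular, $\|x_k\|\ge\|v_k\|/2$. □

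By scaling and rotating the script, we can make $x_0$ any prescribed nonzero vector.

The updates are homogeneous. Step $k$ therefore depends only on $B_k$, $\sigma_k$, the direction of $v_k$, and the vector $v_{k+1}/\|v_k\|$. For $\sigma_k=0$ we use two moves.

- A *rank-one move* takes $v_{k+1}=-pv_k$ with $p>-1$, $p\ne0$. Then $y_k=(1+p)B_ks_k$, and
$$B_{k+1}=B_k+p\,\frac{v_kv_k^\top}{v_k^\top H_kv_k},\qquad H_{k+1}=H_k-\frac p{1+p}\,\frac{s_ks_k^\top}{s_k^\top B_ks_k}.\tag{4.1}$$
- A *turn* gives $v_{k+1}$ any prescribed direction and the length $\varrho\|v_k\|$. In the limit $\varrho\to0$, called an *ideal turn*, $y_k=B_ks_k$ and the matrix is unchanged.

In a rank-one move or an ideal turn, $y_k$ is parallel to $B_ks_k$. All members of the Broyden class then give the same update.

**Lemma 4.2.** *Let $B=\operatorname{diag}(1,b,1/b')$ with $b,b'\ge1$, and let $t>0$ be below a small absolute constant. There is a cycle of three rank-one moves, each followed by an ideal turn, that replaces $b$ by $b+2t^3$. Another such cycle replaces $b'$ by $b'+2t^3$. At every step of either cycle,*
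$$\|v_{k+1}\|+\|s_k+v_k\|\le Ct\|v_k\|,\tag{4.2}$$
*where $C$ is absolute. The first cycle uses only the coordinates $e_1,e_2$.*

*Proof.* Let $u_1=e_1+te_2$, $u_2=e_1-te_2$, $u_3=e_1$ and $(t_1,t_2,t_3)=(t,t,-2t)$. Then
$$\sum_{i=1}^3t_iu_iu_i^\top=2t^3e_2e_2^\top.\tag{4.3}$$
For the $i$th move, take $v_k$ parallel to $u_i$ and $p=t_iu_i^\top H_ku_i$. By (4.1), this adds $t_iu_iu_i^\top$ to $B_k$. On the invariant plane spanned by $e_1,e_2$, every intermediate matrix satisfies $B_k\succeq I$ and $\|(B_k-I)e_1\|\le2t$. Hence $|p|\le2t$ and $\|(I-H_k)u_i\|\le3t$, which proves (4.2).

For the second cycle, replace $e_2$ by $e_3$. Take $v_k$ parallel to $B_ku_i$, and define $p$ by $(1+p)^{-1}=1+t_iu_i^\top B_ku_i$. By (4.1), this adds $t_iu_iu_i^\top$ to $H_k$. The step $s_k$ and the step of the following turn are both parallel to $u_i$. The same estimates apply with $B_k$ and $H_k$ interchanged. □

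Thus errors of size $t$ can move an eigenvalue by an amount of order $t^3$ in six iterations, while the method appears to converge rapidly.

### 4.2. Necessity of cube summability

**Theorem 4.1.** *Let $\varepsilon_k>0$ be nonincreasing with $\sum_k\varepsilon_k^3=\infty$. For Algorithm 2.2, assume also that $\varepsilon_k^{1/k}\to1$. Let $Q\in(0,1)$, with $Q<\omega_2$ if the Wolfe rule is used.*

*For $n=2$ and any $x_0\ne0$, each of Algorithms 2.1–2.3 has a run satisfying (1.2) in which the first trial step is always accepted, $B_k$ and $H_k$ are bounded, and $x_k\to0$, but*
$$\limsup_{k\to\infty}Q_k\ge Q.$$
*The Dennis–Moré condition fails on this run.*

*Proof.* We may assume that $\varepsilon_k\le1$. Fix $\bar b$ with $1-1/\bar b>Q$, and also $1-1/\bar b<\omega_2$ in the Wolfe case. Constants $C$ may now depend on $\bar b$ and $\sigma_{\rm in}$. We choose a small constant $c$, and then a constant $c'$ much smaller than $c^4$.

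*The ideal schedule.* Start from $\operatorname{diag}(1,b)$ with $b=1$, and repeat the first cycle of Lemma 4.2. A cycle starting at iteration $k$ uses $t=c\varepsilon_{k+6}$. As soon as $b\ge\bar b$, perform a *release*. This is a rank-one move with $v_k$ parallel to $e_2$ and $v_{k+1}=(1-1/b)v_k$, followed by a turn. By (4.1), the release restores the matrix $I$, and both of its steps have $w=0$. Then begin again.

Monotonicity and $\sum\varepsilon_k^3=\infty$ imply that there are infinitely many releases. Throughout, $1\le b\le\bar b+2c^3$.

*The actual script.* A turn at iteration $j$ uses $\varrho=\varrho_j:=c'\varepsilon_{j+14}^4$. For Algorithm 2.2, choose $k_0$ so that $\sigma_j\le\varrho_j$ for all $j\ge k_0$. This is possible because $\varepsilon_j^{1/j}\to1$. For $j<k_0$, set $v_{j+1}=\sigma_jv_j/(1+\sigma_j)$, which keeps $B_j=I$ and $w_j=0$. Choose $v_0$ in the direction required by the first cycle, and start the schedule at $k_0$. For the other algorithms, let $k_0=0$.

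The perturbations caused by $\varrho_j$ and $\sigma_j$ are removed once per cycle, as follows. Suppose that a cycle starts at $\operatorname{diag}(1,b)+Z$ with $\|Z\|\le t^4$. The three matrices $u_iu_i^\top$ span the symmetric $2\times2$ matrices. Changing each $t_i$ by $O(t^2)$, we can replace the right side of (4.3) by $2t^3e_2e_2^\top-Z$. The corresponding ideal cycle ends exactly at $\operatorname{diag}(1,b+2t^3)$ and still satisfies (4.2). The actual script uses the directions and the numbers $p$ of this corrected cycle.

The ideal data lie in a fixed compact set on which the matrices are positive definite and $y_k^\top s_k/\|v_k\|^2$ is bounded away from zero. The one-step maps are uniformly Lipschitz near this set. A cycle and a possible release take at most eight steps. Over these steps, the actual matrices and the vectors $s_j/\|v_j\|$ therefore differ from the ideal ones by at most $C\max_j\varrho_j$. If the next cycle starts at iteration $k$, its initial error satisfies
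$$\|Z\|\le C\max_{k-8\le j<k}\varrho_j\le Cc'\varepsilon_{k+6}^4\le(c\varepsilon_{k+6})^4.$$
So the construction continues indefinitely.

*Verification.* At every step, $\|w_k\|\le Cc\,\varepsilon_k\|v_k\|$ and $\|v_{k+1}\|\le\lambda\|v_k\|$, where $\lambda<1$ is independent of small $c$. Lemma 4.1 supplies iterates that satisfy (1.2) and tend to zero. They obey
$$x_k=v_k+O(c)\|v_k\|,\qquad s_k=-\ell_kv_k+O(c)\|v_k\|,$$
where $\ell_k$ equals $1$, $1/b$ or $1/(1+\sigma_k)$. Consequently,
$$\frac{f(x_k)-f(x_{k+1})}{-v_k^\top s_k}=1-\frac{\ell_k}2+O(c),\qquad\frac{v_{k+1}^\top s_k}{v_k^\top s_k}=1-\ell_k+O(c).$$

For small $c$, the unit step passes (2.2), and also (2.3) in the Wolfe case. In Algorithm 2.2, the angle between $s_k$ and $-v_k$ is $O(c)$ and $\rho\ge1-O(c)$. Every iteration is thus regular, and $\sigma_k=a_1^k\sigma_{\rm in}$ is a permitted choice. The script is therefore a run of the algorithm.

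At the first step of each release, $Q_k=1-1/b+O(c)\ge Q$ and $\|(B_k-I)s_k\|/\|s_k\|=b-1+O(c)$. □

### 4.3. Breakdown of the line search

The decay condition in Theorem 3.1 is also sharp.

**Theorem 4.2.** *For $n=3$, $x_0\ne0$ and $\varepsilon\in(0,1]$, Algorithm 2.1 has a run with all relative gradient errors at most $\varepsilon$ that reaches a point $x_T\ne0$ with*
$$T\le C\varepsilon^{-4}\qquad\text{and}\qquad\nabla f(x_T)^\top d_T>0.$$
*At this point no positive step passes (2.2).*

*Proof.* Take $t=c\varepsilon$, and apply each cycle of Lemma 4.2 the same number of times. After $T\le C\varepsilon^{-4}$ ideal steps we have $H_T=\operatorname{diag}(1,1/b,b)$ with $b>8/\varepsilon$. Choose the last turn and $w_T$ so that, for a common factor $\zeta>0$,
$$v_T=\zeta\Big(e_2+\frac\varepsilon8e_3\Big),\qquad x_T=v_T+w_T=\zeta\Big(e_2-\frac\varepsilon8e_3\Big).$$
Then $\|w_T\|\le\varepsilon\|v_T\|/4$, and
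$$\nabla f(x_T)^\top d_T=-x_T^\top H_Tv_T=\zeta^2\Big(\frac{b\varepsilon^2}{64}-\frac1b\Big)>0.$$

There are finitely many steps. By continuity, this inequality and (4.2), with a larger absolute constant, persist when all turns use a sufficiently small $\varrho>0$. Lemma 4.1 applies with $\lambda=1/2$. The first $T$ unit steps are accepted by the calculation in the proof of Theorem 4.1, with $\ell_k=1$. Finally, convexity gives $f(x_T+\alpha d_T)>f(x_T)$ for every $\alpha>0$. □

We can now state the characterization. Say that a sequence $\{\varepsilon_k\}$ *guarantees* a property if the following holds for every $f$ satisfying Assumption 3.1 and all initial data. There is $c>0$ such that every run with exact function values and relative gradient errors at most $c\varepsilon_k$ is well defined and has the property. For Algorithm 2.2 we consider only $f$ with $\tau<\sqrt{\mu/L}$. For Algorithm 2.3 we consider only initial data sufficiently close to $(x^*,G)$.

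**Corollary 4.1.** *Let $\varepsilon_k>0$ be nonincreasing.*

1. *For Algorithms 2.1 and 2.3, the sequence guarantees Q-superlinear convergence if and only if $\sum_k\varepsilon_k^3<\infty$. The same is true for Algorithm 2.2 among sequences with $\varepsilon_k^{1/k}\to1$.*
2. *For Algorithm 2.1, the sequence guarantees convergence if and only if $\varepsilon_k=O(k^{-1/4})$. In that case it guarantees R-superlinear convergence.*

*Proof.* A nonincreasing cube-summable sequence is $O(k^{-1/3})$. Sufficiency in both parts therefore follows from Theorems 3.1–3.3. Necessity in part 1 is Theorem 4.1 applied to $\{c\varepsilon_k\}$.

For part 2, suppose that $k^{1/4}\varepsilon_k$ is unbounded, and let $c>0$. There is an index $k$ for which $\varepsilon=\min\{1,c\varepsilon_k\}$ satisfies $C\varepsilon^{-4}\le k$. The run of Theorem 4.2 is then admissible and breaks down. □

## 5. Conclusions

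On strongly convex problems, small relative gradient errors accumulate in the BFGS matrices at a cubic rate. For nonincreasing error bounds, cube summability is therefore the exact worst-case condition for Q-superlinear convergence, in the sense of Corollary 4.1. For the adaptive regularized method of [17], the matrix bounds and the Dennis–Moré condition become conclusions under this error condition.

The constants $\bar\varepsilon$ in the global theorems depend on the problem and the initial data, and we have not optimized them. We have not determined the threshold for convergence alone for the regularized method. Our lower bounds use adversarial errors, so the corresponding thresholds for independent random errors also remain open.

## References

[1] C.G. Broyden, J.E. Dennis, and J.J. Moré, On the local and superlinear convergence of quasi-Newton methods, *J. Inst. Math. Appl.*, **12** (1973), 223–245.

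[2] R.H. Byrd and J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, *SIAM J. Numer. Anal.*, **26** (1989), 727–739.

[3] R.G. Carter, On the global convergence of trust region algorithms using inexact gradient information, *SIAM J. Numer. Anal.*, **28** (1991), 251–265.

[4] T.D. Choi and C.T. Kelley, Superlinear convergence and implicit filtering, *SIAM J. Optim.*, **10** (2000), 1149–1162.

[5] Y.-H. Dai, Convergence properties of the BFGS algorithm, *SIAM J. Optim.*, **13** (2002), 693–701.

[6] R.S. Dembo, S.C. Eisenstat, and T. Steihaug, Inexact Newton methods, *SIAM J. Numer. Anal.*, **19** (1982), 400–408.

[7] J.E. Dennis and J.J. Moré, A characterization of superlinear convergence and its application to quasi-Newton methods, *Math. Comp.*, **28** (1974), 549–560.

[8] J.E. Dennis and H.F. Walker, Inaccuracy in quasi-Newton methods: Local improvement theorems, *Math. Programming Stud.*, **22** (1984), 70–85.

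[9] R.-P. Ge and M.J.D. Powell, The convergence of variable metric matrices in unconstrained optimization, *Math. Program.*, **27** (1983), 123–143.

[10] H. Hamaguchi, N. Marumo, and A. Takeda, Practical regularized quasi-Newton methods with inexact function values, *arXiv:2603.10642*, 2026.

[11] B. Irwin and E. Haber, Secant penalized BFGS: A noise robust quasi-Newton method via penalizing the secant condition, *arXiv:2010.01275*, 2020.

[12] Q. Jin, R. Jiang, and A. Mokhtari, Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search, *arXiv:2404.16731*, 2024.

[13] R. Mifflin, D. Sun, and L. Qi, Quasi-Newton bundle-type methods for nondifferentiable convex optimization, *SIAM J. Optim.*, **8** (1998), 583–603.

[14] J. Nocedal and S.J. Wright, *Numerical Optimization*, 2nd ed., Springer, 2006.

[15] M.J.D. Powell, Some global convergence properties of a variable metric algorithm for minimization without exact line searches, in: *Nonlinear Programming*, SIAM-AMS Proc., **9** (1976), 53–72.

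[16] A. Rodomanov and Y. Nesterov, Rates of superlinear convergence for classical quasi-Newton methods, *Math. Program.*, **194** (2022), 159–190.

[17] H. Ruan and W.H. Yang, Adaptive regularized quasi-Newton method using inexact first-order information, *J. Comput. Math.*, published online 2023, doi:10.4208/jcm.2306-m2022-0279.

[18] Y. Xie, R.H. Byrd, and J. Nocedal, Analysis of the BFGS method with errors, *SIAM J. Optim.*, **30** (2020), 182–209.

[19] T.J. Ypma, The effect of rounding errors on Newton-like methods, *IMA J. Numer. Anal.*, **3** (1983), 109–118.
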